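# A Square-Root Barrier for Weight-Independent Exponential Cone Formulations of Logit-Based Product Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logit-based share-of-choice product design, a firm sets $n$ binary attributes to maximize a weighted sum of the purchase probabilities of $K$ customer types. Akchen and Mišić gave three increasingly strong mixed-integer exponential cone formulations of this problem. We determine how far such strengthening can go in the worst case, when the type weights appear only in the objective and the attributes are unconstrained. If the constraints are written one type at a time, as theirs are, and have size polynomial in $n$ per type, the bound can exceed the optimal share by a factor $K^{1-\epsilon}$. One second-order cone constraint linking the types reduces this factor to $\sqrt K$, although we give no efficient way to find it. Our main result is that the exponent $1/2$ is optimal. For every $\epsilon>0$ there are $c>0$ and instances with bounded partworths on which every formulation with at most $2^{K^c}$ convex constraints, each of dimension at most $K^c$, has gap at least $K^{1/2-\epsilon}$ for some weights. The gap survives $2^{K^c}$ nodes of branching on binary variables. No complexity assumption is needed. The proof also gives the optimal exponent, $1/2$, for the gap of compact graph-specific linear relaxations of the stable set problem.

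## 1. Introduction

Consider a firm that has estimated logit models for $K$ customer segments and wants the product with the largest market share. A heuristic can suggest a design. A mixed-integer formulation adds an upper bound on the share of every other design. How good can that bound be made?

Akchen and Mišić (2021) study this problem, which they call logit-based share-of-choice product design (SOCPD). They give formulations RA, P and P-RPT, each with a relaxation at least as tight as the one before, and a second-order cone formulation SOC. One could continue this sequence with more perspectification, other cones, or new binary variables to branch on.

Their hardness results do not tell us where the sequence ends. They rule out polynomial-time approximation within a factor $K^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$. But a formulation could be expensive to find and still be small and easy to solve, and we will see that such formulations beat this factor.

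In all four formulations, the segment weights occur only in the objective. Some restriction of this kind is necessary, since otherwise one could add the inequality "objective $\le$ optimal value." We keep this restriction and let the constraints depend on the partworths in any way. Our contributions, for unconstrained attributes, are as follows.

1. **Formulations written type by type.** If the constraints for each type depend only on its own partworths and have size polynomial in $n$, the worst-case gap is at least $K^{1-\epsilon}$, even after $2^{\Omega(n)}$ nodes of branching on binary variables. This covers RA, P, P-RPT and SOC. The gap of P never exceeds $K$, so P already has the best exponent in this class.

2. **A stronger formulation exists.** For any partworths, one additional second-order cone constraint reduces the gap of P to at most $\sqrt K$ for all weights at once.

3. **The exponent $1/2$ cannot be improved.** This is the main result. Let $n$ lie between a large multiple of $\log K$ and a small power of $K$. For suitable bounded partworths, a worst-case gap below $K^{1/2-\epsilon}$ requires size $2^{\Omega(n)}$. A formulation of polynomial size instead needs $2^{\Omega(n)}/K$ nodes of branching on binary variables. The constraints may be arbitrary convex sets of dimension up to a small power of $K$, which includes exponential, power and (after decomposition) second-order cones.

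4. **A consequence for stable sets.** There are $K$-vertex graphs on which every weight-independent linear relaxation of size at most $2^{K^c}$ has gap at least $K^{1/2-\epsilon}$. This matches the exponent of the $O(\sqrt K)$ upper bound in Bazzi et al. (2019).

Section 2 reviews related work, and Section 3 defines the model. Section 4 states the results and explains the ideas behind them. Section 5 concludes. The proofs are in the electronic companion that follows the references.

## 2. Literature Review

We discuss four groups of papers.

**Product design.** The closest work is Akchen and Mišić (2021). They order the relaxations of RA, P and P-RPT and measure the gaps numerically. P-RPT uses the reformulation-perspectification technique of Zhen et al. (2021). We differ in studying worst-case gaps over whole classes of formulations.

**Approximate extended formulations.** Our use of duality comes from Yannakakis (1991) and its conic extension by Gouveia et al. (2013). Fawzi and Parrilo (2013) prove lower bounds for exact lifts by products of small semidefinite cones. Braun et al. (2015) and Braverman and Moitra (2013) prove polynomial gaps for clique relaxations that must serve all graphs at once. Their objectives have coefficients of both signs, whereas segment weights are nonnegative.

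The model nearest to ours is that of Bazzi et al. (2019), where a stable set relaxation may depend on the graph but not on the vertex weights. They prove a superconstant gap for relaxations of polynomial size. From work of Feige and Jozeph (2014), they also obtain a relaxation of linear size with gap $O(\sqrt K)$.

For constraint satisfaction problems, strong lower bounds are due to Chan et al. (2016), Kothari et al. (2017), and Brown-Cohen and Raghavendra (2020). Recently, Kothari and Lin (2026) obtained exponential bounds for semidefinite relaxations. The preprint arXiv:2612.35578 obtains exponential bounds for linear and semidefinite formulations and their approximations from bounded independence. These two papers allow large semidefinite cones, which we do not, and we have not compared their bounds with ours in detail. We know of no earlier lower bound that reaches exponent $1/2$ for SOCPD or for graph-specific stable set relaxations.

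**Mixed-integer lower bounds.** Dey et al. (2023) bound the size of branch-and-bound trees for particular formulations. Cevallos et al. (2018) and Schade et al. (2023) bound the number of integer variables in arbitrary compact linear formulations. We bound the approximation factor that a tree can certify.

**Techniques.** Our upper bound is a standard ellipsoid argument (Kiefer and Wolfowitz 1960), used similarly by Goemans et al. (2009). The lower bound adapts the following ideas, all proved here in the form we need:

- reducing a certificate to high-entropy densities (Chan et al. 2016);
- closure arguments in expanding set systems (for example, Benabbas et al. 2012);
- conditioning on overly likely patterns (Göös et al. 2016);
- walking down a decision tree according to subtree sizes (Pudlák and Impagliazzo 2000), while discarding small sets as in Impagliazzo and Williams (2010).

Our test function resembles the first-order term of the pseudo-calibrated densities used by Brown-Cohen and Raghavendra. The graph in Corollary 1 is a conflict graph in the sense of Feige et al. (1996).

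## 3. Model

### 3.1. Problem definition

A product is a vector $a\in\{0,1\}^n$. Type $k\in[K]$ has utility and purchase probability
$$u_k(a)=\beta_{k,0}+\sum_{i=1}^n\beta_{k,i}a_i,\qquad x_k(a)=\sigma(u_k(a)),\qquad\text{where }\sigma(u)=\frac{e^u}{1+e^u}.$$
Given a probability vector $\lambda$ of weights, the optimal share is
$$F^*(\lambda)=\max_{a\in\{0,1\}^n}\sum_{k=1}^K\lambda_kx_k(a).$$
Throughout, $\log$ has base 2.

For reference, formulation P maximizes $\sum_k\lambda_kx_k$ over binary $a$, subject to
$$x_k+x_ke^{-t_k/x_k}\le1,\qquad t_k=\beta_{k,0}x_k+\sum_i\beta_{k,i}y_{k,i},$$
$$\max\{0,\,a_i+x_k-1\}\le y_{k,i}\le\min\{a_i,\,x_k\}.$$

### 3.2. Formulations and their bounds

**Definition 1.** A *formulation* of the functions $x_1(\cdot),\dots,x_K(\cdot)$ has a vector $z$ of variables, which includes $x_1,\dots,x_K$. Some variables are declared binary. Its constraints are linear equations and conditions
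$$L_j(z)\in C_j,\qquad j=1,2,\dots,$$
where $L_j$ is an affine map into $\mathbb R^{d_j}$ and $C_j$ is convex. Every product $a$ must have a *lift*: a feasible point $z(a)$, binary where required, whose $x$-coordinates are $x_k(a)$.

The *size* is the larger of the number of convex constraints and the number of binary variables. The *arity* is $\max_jd_j$.

The objective is $\sum_k\lambda_kx_k$, and the constraints do not depend on $\lambda$. Coefficients may be arbitrary reals. Equations and continuous variables are not counted, while the bounds on binary variables count as convex constraints.

A linear inequality has arity 1. The exponential cone and the standard power cone have arity 3. An $m$-dimensional second-order cone can be written with $O(m)$ constraints of arity at most 3. A semidefinite block of order $m$ has arity $m(m+1)/2$.

A *branch-and-bound tree* $T$ branches at each internal node on one binary variable. The relaxation at a leaf keeps the fixings on its path and drops the other integrality requirements. Let $U(T,\lambda)$ be the supremum of the objective over all leaf relaxations, with pruned nodes counted as leaves. The *gap* is $U(T,\lambda)/F^*(\lambda)$. A tree with one leaf gives the *root gap*. The tree may be chosen with full knowledge of $\lambda$.

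**Definition 2.** A *separable scheme* specifies, for each $n$, a base system in variables $z^0$, with lifts $z^0(a)$. For each $\beta\in\mathbb R^{n+1}$, it also specifies a system in $z^0$ and further private variables, whose lifts extend $z^0(a)$ and represent the purchase probability of a type with parameters $\beta$. An instance is formulated by combining the base system with the systems of its types. The scheme has *degree* $C\ge1$ if each system has size and arity at most $n^C$ for large $n$.

RA, P, P-RPT and SOC are separable schemes of constant degree. In P-RPT, the base variables are the $a_i$ and the linearizations of the products $a_ia_j$.

## 4. Strength of Mixed-Integer Convex Programming Formulations

### 4.1. Separable formulations

Our first result determines the worst-case exponent for separable schemes.

**Theorem 1.** *The root gaps of P and P-RPT are at most $K$. Conversely, fix $\epsilon\in(0,1)$ and a separable scheme of degree $C$. There is $\gamma>0$ such that the following holds for all large $K$ and all $n$ with $\gamma^{-1}\log K\le n\le K^\gamma$. On some instance with $n$ attributes and $K$ equally weighted types, every tree with at most $2^{\gamma n}$ leaves has gap at least $K^{1-\epsilon}$.*

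Thus no compact improvement to the modeling of an individual logit probability can improve on the exponent of P.

### 4.2. A formulation with gap $\sqrt K$

The exponent does improve once a constraint may depend on all the types.

**Proposition 1.** *For any partworths there are $s_1,\dots,s_K>0$ such that the inequality*
$$\sum_{k=1}^K(x_k/s_k)^2\le K \tag{1}$$
*holds at $x(a)$ for every product $a$. With (1) added, formulation P has root gap at most $\sqrt K$ for every $\lambda$.*

This is an existence statement. Its proof optimizes over distributions on all $2^n$ products.

### 4.3. The square-root barrier

Since one constraint halves the exponent, one might expect many constraints to lower it further. Our main result shows that they do not.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and let $b=\lceil\ln(20/\epsilon)\rceil$. There is $\gamma>0$ such that, for all large $K$ and all $n$ with $\gamma^{-1}\log K\le n\le K^\gamma$, there are $K$ customer types on $n$ attributes with the following properties.*

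*(i) Each type has at most $\frac12\log K$ nonzero partworths, all equal to $\pm b$, and an integer intercept in $[-b\log K,0]$.*

*(ii) Let $R\ge K$ and $N\ge1$ be integers with*
$$\log R\cdot\Big(1+\frac{\log N}{\log K}\Big)\le\gamma n. \tag{2}$$
*For every formulation of size at most $R$ and arity at most $K^\gamma$, there are weights $\lambda$, all at least $1/(2K)$, such that every tree $T$ with at most $N$ leaves satisfies*
$$F^*(\lambda)\le K^{-1/2+\epsilon/2}\qquad\text{and}\qquad U(T,\lambda)\ge K^{-\epsilon/2}.$$
*In particular, the gap is at least $K^{1/2-\epsilon}$.*

We make three remarks. First, at the root, (2) allows any size up to $2^{\gamma n}$. For size $K^C$, it allows $2^{\gamma n/C}/K$ leaves. Both rates are optimal up to the constant in the exponent once $n\gg\log K$, because a linear program with one variable per product is exact, and so is P with $2^n$ leaves.

Second, if $n=\lfloor K^\gamma\rfloor$, the size and the number of leaves may both be as large as $2^{K^{\gamma/3}}$.

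Third, the instances need neither growing partworths nor negligible segments.

The instance has about $\sqrt K$ groups of about $\sqrt K$ types each. The types in a group care about the same few attributes, and the group contains one type for each ideal pattern of those attributes. The weights emphasize one randomly chosen type per group. No product appeals to many of the emphasized types.

A formulation can certify this fact only by writing a slack function as a sum of nonnegative functions, drawn from spaces fixed before the random choice. We construct a test function that has a large negative inner product with the slack, but not with any such sum. The key step is Lemma EC.3. It shows that, under any high-entropy distribution on products, the high-degree parts of the group marginals are small *in total*. This lets the number of groups be nearly as large as the number of patterns, which yields the exponent $1/2$.

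### 4.4. Extension to stable sets

Definition 1 also applies to the stable sets of a graph: $x$ is the incidence vector, and every stable set must have a lift.

**Corollary 1.** *For every $\epsilon\in(0,1/2)$ there is $c>0$ such that, for all large $K$, some $K$-vertex graph has the following property. For every formulation of its stable sets with size at most $2^{K^c}$ and arity at most $K^c$, there are $0/1$ vertex weights for which every tree with at most $2^{K^c}$ leaves has gap at least $K^{1/2-\epsilon}$.*

Linear relaxations are the case of arity 1 and one leaf.

## 5. Conclusions

For compact formulations with low-dimensional constraints and with weights only in the objective, the best worst-case gap has exponent $1$ if the types are modeled separately and $1/2$ otherwise. A subexponential amount of variable branching changes neither exponent.

These results are asymptotic and the constant $\gamma$ is very small, so they do not conflict with the good computational performance that Akchen and Mišić report. They do not cover cuts or presolve steps that depend on the weights, branching on arbitrary linear disjunctions, or large semidefinite blocks. Whether large semidefinite blocks can lower the exponent is a natural next question.

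---

# Electronic Companion

## EC.1. A general lower bound

Theorem 2, Corollary 1 and the lower bound in Theorem 1 all follow from Proposition EC.2, which we prove in this section.

### EC.1.1. Parameters and construction

Fix $\delta\in(0,1/20]$. Choose $\alpha\in(0,\delta]$ with binary entropy at most $\delta/2$, and set
$$\kappa=2^{-12/\alpha},\qquad\eta=\delta^2\kappa/48.$$
Let $w$ be an integer that is sufficiently large in terms of $\delta$, and put $H=2^{\delta w}$. Let $M$ and $n$ be integers with
$$2^{w-1}/H^4\le M\le2^w/H^4,\qquad w/\eta\le n\le H. \tag{EC.1}$$
Set $r=\lfloor\kappa n/(8w)\rfloor$. Then $r\ge\kappa n/(16w)$, and
$$1\le r\le H/8,\qquad H^r\ge2^{3\eta n/\delta},\qquad M\ge H^{16}/2. \tag{EC.2}$$

Unmarked expectations are uniform over the relevant cube. We write $\mu(A)=|A|/2^n$ for $A\subseteq\{0,1\}^n$. A *density* is a nonnegative function with mean 1.

**Lemma EC.1.** *There are $w$-element sets $W_1,\dots,W_M\subseteq[n]$ such that every $S\subseteq[M]$ with $|S|\le4r$ satisfies*
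$$\operatorname{def}(S):=w|S|-\Big|\bigcup_{i\in S}W_i\Big|\le\alpha w|S|/4.$$

*Proof.* Take $w$ disjoint subsets of $[n]$, each of size $\lfloor n/w\rfloor$. Form each $W_i$ by drawing one uniform element from each subset, with all draws independent.

Fix $S$ of size $s\le4r$ and reveal its $ws$ draws in order. Each repeats an earlier draw with conditional probability at most $4r/\lfloor n/w\rfloor\le\kappa$, and $\operatorname{def}(S)$ is the number of repeats. So $S$ violates the bound with probability at most $2^{ws}\kappa^{\alpha ws/4}=4^{-ws}$. There are at most $2^{ws}$ sets of size $s$, and $\sum_{s\ge1}2^{-ws}<1$. $\square$

Fix these sets, and write $a^i\in\{0,1\}^w$ for the restriction of $a$ to $W_i$. Fix also a function $\varphi:\{0,1\}^w\to[0,1]$ with
$$\varphi(0)\ge1/2,\qquad\sum_v\varphi(v)\le H. \tag{EC.3}$$
For $i\in[M]$ and $v\in\{0,1\}^w$, define $x_{i,v}(a)=\varphi(a^i\oplus v)$, where $\oplus$ is addition modulo 2. For a list of patterns $p=(p_1,\dots,p_M)$, put
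$$X_p(a)=\sum_{i=1}^Mx_{i,p_i}(a),\qquad\text{and let}\quad\rho=M/H^5.$$
Below, the $p_i$ are independent and uniform on $\{0,1\}^w$.

### EC.1.2. High-degree parts of marginals

Every function on $\{0,1\}^w$ expands in the orthonormal characters $v\mapsto(-1)^{\sum_{\ell\in D}v_\ell}$, for $D\subseteq[w]$. Let $\Pi$ be the orthogonal projection that deletes the terms with $|D|\le\alpha w$. By the choice of $\alpha$, there are at most $\sqrt H\le H/2$ such terms. Each Fourier coefficient of $g$ is at most $\mathbb E|g|$ in absolute value. Hence, pointwise,
$$|\Pi g-g|\le(H/2)\,\mathbb E|g|. \tag{EC.4}$$

**Lemma EC.2.** *Let $h_1,\dots,h_M:\{0,1\}^w\to[-1,1]$ satisfy $\Pi h_i=h_i$, and put $V=\sum_i\mathbb Eh_i^2$. Then*
$$\mathbb E\Big(\sum_ih_i(a^i)\Big)^{2r}\le(2r)^{2r}(1+HV)^r.$$

*Proof.* Say that $i\in S$ is *covered in $S$* if more than $\alpha w$ elements of $W_i$ lie in the sets $W_j$ with $j\in S\setminus\{i\}$. Fix $J\subseteq[M]$ with $|J|\le r$. Call $S\supseteq J$ *admissible* if every $i\in S\setminus J$ is covered in $S$.

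Suppose $S$ is admissible and $|S|\le4r$. An attribute lying in $m\ge2$ of its sets contributes $m-1\ge m/2$ to $\operatorname{def}(S)$. Therefore
$$\alpha w|S\setminus J|\le2\operatorname{def}(S)\le\alpha w|S|/2,$$
which gives $|S|\le2|J|\le2r$. A union of admissible sets is admissible, so the admissible sets of size at most $2r$ are closed under union. They thus all lie in one set $\operatorname{cl}(J)$ of size at most $2r$.

Expand the moment as a sum over sequences $(i_1,\dots,i_{2r})$. For one sequence, let $S$ be its set of indices and $J$ its set of repeated indices, so that $|J|\le r$.

Suppose some $i\in S\setminus J$ is not covered in $S$. Average first over the attributes that belong to $W_i$ alone. Every character in $h_i$ involves such an attribute, so the term vanishes. Hence a nonzero term has $S\subseteq\operatorname{cl}(J)$, and at most $(2r)^{2r}$ nonzero terms share a given $J$.

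Since $|h_i|\le1$, each of these terms is at most
$$\mathbb E\prod_{i\in J}h_i(a^i)^2\le2^{-|\bigcup_{i\in J}W_i|}\prod_{i\in J}\sum_vh_i(v)^2=2^{\operatorname{def}(J)}\prod_{i\in J}\mathbb Eh_i^2\le\prod_{i\in J}H\,\mathbb Eh_i^2.$$
Summing the last product over $|J|\le r$ gives at most $\sum_{s=0}^r(HV)^s\le(1+HV)^r$. $\square$

For a density $q$ on $\{0,1\}^n$, let $q_i(v)=2^w\Pr_{a\sim q}(a^i=v)$ be its marginal density on $W_i$.

**Lemma EC.3.** *Let $q\le H^r$ be a density, and let $I\subseteq[M]$. Then*
$$\Pr_p\Big(\sum_{i\in I}(\Pi q_i)(p_i)\le-2H^4\Big)\le e^{-H^3}.$$
*If also $q_i\le H/2$ for all $i\in I$, the sum is at least $2H^4$ with probability at most $e^{-H^3}$.*

*Proof.* Put $Z_i=\Pi q_i/H$. Then $\mathbb EZ_i=0$, and $Z_i\ge-1$ by (EC.4). Let $\psi(t)=\min\{t^2,|t|\}$ and $\Psi=\sum_{i=1}^M\mathbb E\psi(Z_i)$. We first show that $\Psi\le H^2$.

Let $\zeta_i$ be $Z_i$ truncated to $[-1,1]$, so that $\zeta_iZ_i=\psi(Z_i)\ge\zeta_i^2$. Put $h_i=\Pi\zeta_i/H$. Then $|h_i|\le1$ by (EC.4), and $\sum_i\mathbb Eh_i^2\le\Psi/H^2$. Since $\Pi$ is self-adjoint,
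$$\Psi=\sum_i\mathbb E[h_iq_i]=\mathbb E_{a\sim q}\sum_ih_i(a^i).$$
Jensen's inequality, the bound $q\le H^r$ and Lemma EC.2 now give
$$\Psi\le\Big(H^r\,\mathbb E\Big(\sum_ih_i(a^i)\Big)^{2r}\Big)^{1/(2r)}\le2r\sqrt{H+\Psi}.$$
Thus $\Psi\le\max\{H,8r^2\}\le H^2$.

For $t\ge-1$ we have $e^{-t}\le1-t+\psi(t)$. By independence,
$$\mathbb E_p\exp\Big(-\sum_{i\in I}Z_i(p_i)\Big)\le e^\Psi.$$
Markov's inequality bounds the first probability by $e^{H^2-2H^3}\le e^{-H^3}$. If $q_i\le H/2$, then $Z_i\le1$ by (EC.4), and the same argument applies to $-Z_i$. $\square$

### EC.1.3. Ruling out certificates on a large set

We first pass from a large set of products to a subset whose marginals are either fixed or spread out.

**Lemma EC.4.** *Suppose $\mu(A)\ge2^{-\eta n}$. There are $A'\subseteq A$ and $I\subseteq[M]$ such that:*

*(a) $\mu(A')\ge2^{-\eta n(1+2/\delta)}$ and $|I|\ge M/2$;*

*(b) $a^i$ is constant on $A'$ for every $i\notin I$;*

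*(c) the density $q^0=\mathbf 1_{A'}/\mu(A')$ satisfies $q^0_i\le H/2$ for every $i\in I$.*

*Proof.* Start from $A$. Suppose that, for an unused index $i$ and a pattern $v$, the condition $a^i=v$ holds on more than a fraction $(H/2)2^{-w}$ of the current set. Restrict to that part and mark $i$ as used. Repeat while possible.

After $s\le r$ steps, all remaining products agree on the union of the used sets. By Lemma EC.1,
$$2^{-\eta n}(H/2)^s2^{-ws}\le\mu(\text{current set})\le2^{-ws}H^{s/4}.$$
For $H\ge16$, this implies $H^{s/2}\le2^{\eta n}$. By (EC.2), this is false at $s=r$. The process therefore stops with $s<r$ and $ws\le2\eta n/\delta$. Take $A'$ to be the final set and $I$ the set of unused indices. $\square$

**Proposition EC.1.** *Let $\mu(A)\ge2^{-\eta n}$ and $R\le2^{\eta n}$. Let $\mathcal V_1,\dots,\mathcal V_R$ be linear spaces of functions on $\{0,1\}^n$, each containing the constants and of dimension at most $H+1$. With probability at least $1-e^{-H^3/2}$ over $p$, there are no functions $g_j\in\mathcal V_j$ such that, on $A$,*
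$$\rho-X_p=\sum_{j=1}^Rg_j\qquad\text{and}\qquad g_j\ge0\ \text{ for all }j. \tag{EC.5}$$

*Proof.* Take $A'$, $I$ and $q^0$ from Lemma EC.4. They do not depend on $p$. Write $\mathbb E'$ for the uniform average over $A'$. We proceed in four steps.

**Step 1: The test function.** Let $e_v=2^w\mathbf 1_{\{v\}}$, and define
$$f(a)=\sum_{i\in I}(\Pi e_{p_i})(a^i).$$
By (EC.4) and (EC.1),
$$f(a)\ge\sum_{i\in I}e_{p_i}(a^i)-MH/2,\qquad|f|\le4^w. \tag{EC.6}$$
For every density $q$, self-adjointness gives $\mathbb E[qf]=\sum_{i\in I}(\Pi q_i)(p_i)$.

**Step 2: Three likely events.** Let $\mathcal Q_j$ be the set of densities $q\le H^r$ of the form $g\mathbf 1_{A'}$ with $g\in\mathcal V_j$. It lies in the unit ball of a space of dimension at most $H+1$, with norm $\mathbb E|\cdot|$. A maximal $4^{-w}$-separated subset of $\mathcal Q_j$ is a $4^{-w}$-net for it. By comparing volumes, this net has at most $(1+2\cdot4^w)^{H+1}$ points. Since $R\le2^H$, the $R$ nets together have at most $e^{H^2}$ points.

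Consider the following events.

- (E1) $\mathbb E[qf]\ge-2H^4$ for every net point $q$.
- (E2) $\mathbb E'f\le2H^4$.
- (E3) $\sum_{i\in I}q^0_i(p_i)\ge M/4$.

By Lemma EC.3, (E1) fails with probability at most $e^{H^2-H^3}$. The same lemma applies to $q^0\le H^r$, so (E2) fails with probability at most $e^{-H^3}$.

The sum in (E3) has at least $M/2$ independent terms, each in $[0,H/2]$ and with mean 1. By the Chernoff bound, (E3) fails with probability at most $e^{-M/(8H)}\le e^{-H^3}$.

All three events therefore hold with probability at least $1-e^{-H^3/2}$, and we assume that they do. Then (E1) and (EC.6) imply
$$\mathbb E[qf]\ge-2H^4-1\qquad\text{for all }q\in\mathcal Q_1\cup\dots\cup\mathcal Q_R. \tag{EC.7}$$

**Step 3: A certificate forces a small correlation.** Suppose that (EC.5) holds, and let $X=\sum_{i\in I}x_{i,p_i}$. On $A'$, the difference $X_p-X$ is a nonnegative constant. After adding it to $g_1$, we have $\rho-X=\sum_jg_j$ on $A'$. Thus $0\le g_j\le\rho$ on $A'$, and the means $m_j=\mathbb E'g_j$ sum to at most $\rho$.

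If $m_j<4^{-w}/R$, then $\mathbb E'[g_jf]\ge-1/R$. Otherwise, $q=g_jq^0/m_j$ is a density, and
$$q\le\frac{\rho\,4^wR}{\mu(A')}\le2^{\eta n(5+2/\delta)}\le2^{3\eta n/\delta}\le H^r.$$
Here we used $\rho\le2^w$ and $w\le\eta n$. So $q\in\mathcal Q_j$, and (EC.7) gives $\mathbb E'[g_jf]\ge-m_j(2H^4+1)$.

Summing over $j$ yields $\mathbb E'[(\rho-X)f]\ge-\rho(2H^4+1)-1$. Together with (E2), this gives
$$\mathbb E'[Xf]\le\rho(4H^4+1)+1\le5M/H. \tag{EC.8}$$

**Step 4: The correlation is large.** If $a^i=p_i$ for some $i\in I$, then $X(a)\ge\varphi(0)\ge1/2$. Hence $\mathbb E'[X\,e_{p_i}(a^i)]\ge q_i^0(p_i)/2$ for every $i\in I$. Also, by Lemma EC.4(c), (EC.3) and (EC.1),
$$\mathbb E'X\le M\cdot(H/2)2^{-w}\cdot H\le\frac1{2H^2}.$$
Multiply the first inequality of (EC.6) by $X\ge0$, average over $A'$, and use (E3):
$$\mathbb E'[Xf]\ge\frac M8-\frac M{4H}.$$
This contradicts (EC.8) when $H>42$. $\square$

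### EC.1.4. From trees to certificates

Fix a formulation of size at most $R$, together with its lifts. By adding trivial constraints, we may assume that it has exactly $R$ convex constraints. Define
$$\mathcal V_j=\{a\mapsto g(L_j(z(a))):\ g\text{ affine}\}.$$
This space contains the constants and has dimension at most $d_j+1$. A product *reaches* a node of a tree if its lift obeys the fixings at that node.

**Lemma EC.5.** *Suppose that all products in a nonempty set $A$ reach a given leaf, and that an affine function $\theta$ is at most $\rho$ on the relaxation at that leaf. Then $\rho-\theta(z(a))=\sum_jg_j(a)$ on $A$, for some $g_j\in\mathcal V_j$ that are nonnegative on $A$.*

*Proof.* Let $E$ be the affine hull of $\{z(a):a\in A\}$. Every point of $E$ satisfies the equations of the formulation and the fixings of the leaf. Let $P_j=\operatorname{conv}\{L_j(z(a)):a\in A\}$, a polytope contained in $C_j$. Then
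$$\{z\in E:\ L_j(z)\in P_j\text{ for all }j\}$$
is a nonempty polyhedron inside the leaf relaxation.

By linear programming duality, on $E$ the function $\rho-\theta$ equals a nonnegative constant plus a nonnegative combination of the slacks of the inequalities describing the $P_j$. Group these slacks by $j$, and add the constant to the first group. $\square$

The tree may depend on $p$, so Proposition EC.1 cannot be applied directly to its leaves. The next lemma removes this dependence.

**Lemma EC.6.** *For every $N\ge1$ there is a family $\mathcal S$ of at most $(2R+1)^{H\ln N}$ sets of products, each of measure at least*
$$\tfrac12N^{-2}(4RH)^{-\log N/\log H}, \tag{EC.9}$$
*with the following property. In every tree with at most $N$ leaves, all products of some member of $\mathcal S$ reach the same leaf.*

*Proof.* A *side* is a set $\{a:z_j(a)=e\}$, where $z_j$ is a binary variable and $e\in\{0,1\}$. There are at most $2R$ sides.

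To *clean* a nonempty set $A$, repeatedly delete the intersection of the current set with a side, whenever that intersection is nonempty and has fewer than $|A|/(4RH)$ elements. Break ties by a fixed order. Each side is used at most once, so the result $A^\circ$ has $|A^\circ|\ge(1-\frac1{2H})|A|$. Every side meets $A^\circ$ in either no elements or at least $|A|/(4RH)$ elements.

A *step* cleans a set and then intersects it with a side. Let $\mathcal S$ consist of the sets of measure at least (EC.9) that arise from $\{0,1\}^n$ by at most $H\ln N$ steps and one final cleaning. This family has the stated size.

Given a tree, we maintain a node and a set $A$ of products reaching it. We start with the root and the whole cube. Clean $A$, and descend as long as the branching variable is constant on $A^\circ$. If this ends at a leaf, stop with $A^\circ$. Otherwise, we are at a node with $N'$ leaves below it, and both of its sides meet $A^\circ$. Let its children have $N_0$ and $N_1$ leaves. We move to a child $e$ and intersect $A^\circ$ with its side, choosing $e$ as follows.

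1. If some $N_e\le N'/H$, choose that child. The new set has at least $|A|/(4RH)$ elements.
2. Otherwise, both ratios $N_e/N'$ are below $1-1/H$. Choose a child that receives at least a fraction $N_e/N'$ of $A^\circ$. The new set has at least $(N_e/N')^2|A|$ elements.

Each step multiplies the number of leaves below the current node by at most $1-1/H$, so there are at most $H\ln N$ steps. At most $\log N/\log H$ of them are of the first kind. The ratios $N_e/N'$ in steps of the second kind have product at least $1/N$. The final cleaning retains at least half of the set. The final set therefore belongs to $\mathcal S$. $\square$

**Proposition EC.2.** *Let $R\ge2^w$ and $N\ge1$ be integers with*
$$\log R\cdot\Big(1+\frac{\log N}{w}\Big)\le\delta\eta n/8. \tag{EC.10}$$
*Take a formulation of size at most $R$ and arity at most $H$, for any list of functions of $a$. There is a list of patterns $p$ such that:*

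*(a) $X_p(a)\le H$ for every product $a$;*

*(b) if $\theta$ is affine and $\theta(z(a))=X_p(a)$ for all $a$, then every tree with at most $N$ leaves has a leaf whose relaxation contains a point with $\theta>M/H^5$.*

*Proof.* For fixed $a$, the quantity $X_p(a)$ is a sum of independent variables in $[0,1]$, with total mean at most $MH2^{-w}\le1$. So $\mathbb E_pe^{X_p(a)}\le e^2$. By Markov's inequality and a union bound, $\max_aX_p(a)\le n\le H$ except with probability at most $e^2(2/e)^n$.

Take $\mathcal S$ from Lemma EC.6. Since $R\ge2^w\ge4H$, condition (EC.10) shows that every $A\in\mathcal S$ satisfies
$$\log\frac1{\mu(A)}\le1+2\log N+\frac{2\log R\log N}{\delta w}\le1+\frac{\delta\eta n}4+\frac{\eta n}4\le\eta n.$$
It also gives
$$\ln|\mathcal S|\le2H\log N\log R\le wH^2\le H^3/4.$$

Apply Proposition EC.1 to each member of $\mathcal S$. Except with probability $e^{-H^3/4}$, no member admits a representation (EC.5). The two failure probabilities sum to less than 1, so some $p$ avoids both failures. For this $p$, a tree violating (b) would give such a representation, by Lemmas EC.6 and EC.5. $\square$

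## EC.2. Omitted proofs

We first realize the functions $x_{i,v}$ as logit probabilities. Let $b=\lceil\ln(2/\delta)\rceil$, and give type $(i,v)$ the utility
$$u_{i,v}(a)=-b\,|a^i\oplus v|=-b|v|+\sum_{\ell=1}^wb(2v_\ell-1)a^i_\ell, \tag{EC.11}$$
where $|\cdot|$ is the Hamming weight. This corresponds to $\varphi(v)=\sigma(-b|v|)$. We have $\varphi(0)=1/2$ and
$$\sum_v\varphi(v)\le(1+e^{-b})^w\le e^{\delta w/2}\le H,$$
so (EC.3) holds.

### EC.2.1. Proof of Theorem 1

In the relaxation of P, suppose that $x_k>0$. Then $y_{k,i}/x_k\in[0,1]$ for all $i$, so
$$x_k\le\sigma(t_k/x_k)\le\max_ax_k(a).$$
Each term $\lambda_kx_k$ is therefore at most $F^*(\lambda)$, and the root gap is at most $K$. The same holds for P-RPT, which contains the constraints of P.

For the lower bound, set
$$\delta=\epsilon/20,\qquad\gamma=\frac{\delta\eta}{72C},\qquad M=K,\qquad w=\Big\lceil\frac{\log K}{1-4\delta}\Big\rceil.$$
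For large $K$ we have $\log K\le w\le2\log K\le2\gamma n$ and $n^C\le K^\delta\le H$. Also $K\le2^w/H^4\le2K$. Thus (EC.1) holds.

Apply the scheme to all $M2^w$ types in (EC.11). The resulting formulation has arity at most $H$ and size at most $(M2^w+1)n^C\le8^w$. Put $R=8^w$ and $N=\lfloor2^{\gamma n}\rfloor$. The left side of (EC.10) is $3w+3\log N\le9\gamma n$, so (EC.10) holds. Take $p$ from Proposition EC.2.

Our instance consists of the $K$ types $(i,p_i)$, with equal weights. Its optimal share is at most $H/M$. By separability, its formulation arises from the large one by deleting the systems of the other types. Any tree for it is thus a tree for the large formulation, and the deletion cannot decrease a leaf bound.

Applying Proposition EC.2(b) with $\theta=\sum_ix_{i,p_i}$ gives $U(T,\lambda)>H^{-5}$. The gap is at least $M/H^6\ge K^{1-12\delta}\ge K^{1-\epsilon}$. $\square$

### EC.2.2. Proof of Proposition 1

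Choose a distribution $\pi$ on products that maximizes $\sum_k\ln\mathbb E_\pi[x_k(a)^2]$, and put $s_k^2=\mathbb E_\pi[x_k(a)^2]>0$. The derivative of this objective toward the point mass at $a$ is $\sum_kx_k(a)^2/s_k^2-K$. It is nonpositive by optimality, so (1) is valid.

Since $\lambda_kx_k(a)\ge0$ for all $k$,
$$\sum_k\lambda_k^2s_k^2=\mathbb E_\pi\sum_k(\lambda_kx_k(a))^2\le\mathbb E_\pi\Big(\sum_k\lambda_kx_k(a)\Big)^2\le F^*(\lambda)^2.$$
By the Cauchy–Schwarz inequality, every $x$ satisfying (1) has $\sum_k\lambda_kx_k\le\sqrt K\,F^*(\lambda)$. $\square$

### EC.2.3. Proof of Theorem 2

Set
$$\delta=\epsilon/10,\qquad\gamma=\delta\eta/24,\qquad w=\lfloor\tfrac12\log K\rfloor,\qquad M=\lfloor2^w/H^4\rfloor.$$
For large $K$ we have $K^\gamma\le H\le K^{\epsilon/20}$ and $w\ge\frac13\log K$. So (EC.1) holds, and (2) implies (EC.10).

Use the $M2^w\le K$ types in (EC.11). Bring the total up to $K$ by adding types with zero partworths and intercept $-w$. This gives (i).

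The average $\bar x=K^{-1}\sum_kx_k(a)$ does not depend on $a$, because $\sum_v\varphi(a^i\oplus v)=\sum_v\varphi(v)$ for every $i$. By (EC.3) and $\sigma(-w)\le2^{-w}$, we have $0\le\bar x\le H2^{-w}\le H/M$.

Given the formulation, take $p$ from Proposition EC.2. Assign weight $1/(2K)$ to every type, and a further $1/(2M)$ to each type $(i,p_i)$. The share of product $a$ is then $\bar x/2+X_p(a)/(2M)$. Since $2^w\ge\sqrt K/2$,
$$F^*(\lambda)\le H/M\le2H^52^{-w}\le4K^{-1/2+\epsilon/4}\le K^{-1/2+\epsilon/2}.$$

The affine function $\theta=2M\big(\sum_k\lambda_kx_k-\bar x/2\big)$ equals $X_p(a)$ at every lift $z(a)$. By Proposition EC.2(b), every tree with at most $N$ leaves satisfies
$$U(T,\lambda)>\frac1{2H^5}\ge\tfrac12K^{-\epsilon/4}\ge K^{-\epsilon/2}.\qquad\square$$

### EC.2.4. Proof of Corollary 1

Use the parameters of Section EC.2.3, with $n=\lfloor K^\gamma\rfloor$, $c=\gamma/3$ and $R=N=\lfloor2^{K^c}\rfloor$. Conditions (EC.1) and (EC.10) hold for large $K$. Let $\varphi$ be the indicator of the zero vector, which satisfies (EC.3).

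The graph has a vertex $(i,v)$ for every $i\in[M]$ and $v\in\{0,1\}^w$. We read this vertex as the partial assignment $a^i=v$, and join two vertices if they assign different values to some attribute. Add isolated vertices to bring the total up to $K$.

For each product $a$, the set $S(a)=\{(i,a^i):i\in[M]\}$ is stable, and its incidence vector has entries $x_{i,v}(a)$. A formulation of the stable sets thus provides a lift for every product, and Proposition EC.2 gives a list $p$.

Give weight 1 to the vertices $(i,p_i)$ and weight 0 to the others. A stable set of weight-1 vertices is a family of pairwise consistent partial assignments, so it lies in some $S(a)$. The optimal weight is therefore $\max_aX_p(a)\le H$, while the bound from every tree with at most $N$ leaves exceeds $M/H^5$. The gap is at least
$$M/H^6\ge2^{w-1}/H^{10}\ge\tfrac14K^{1/2-\epsilon/2}\ge K^{1/2-\epsilon}.\qquad\square$$
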